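# Likelihood, Error and Entropy: A Short Proof of the Classification

Claude

*Autonomous unpublished manuscript*

**Abstract** Grechuk and Zabarankin showed that on a non-trivial probability space, the only error measures that are M-estimators are the asymmetric $\mathcal L^p$-norms, $1\leqslant p<\infty$. They deduced that these norms and the asymmetric exponential power densities are the only pairs for which error minimization and likelihood maximization agree in every regression model. Their proof, like the classical one for homogeneous means, reduces the problem to Cauchy's functional equation. This work gives a proof in which no functional equation has to be solved. A single event determines $p$ and traps the loss function between two multiples of a $p$-th power, and the two optimal constants then cancel. Neither continuity nor a density argument is used. On an atomless space, the same lemma yields the error measures that are L-estimators, with one correction to their published list.

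**Keywords** regression · likelihood · entropy · error measure · M-estimator · L-estimator

## 1 Introduction

A regression model can be fitted by maximizing the likelihood of its residuals or by minimizing a measure of their size. It has been known since Gauss that the two methods agree when the density is normal and the size is the $\mathcal L^2$-norm. Moreover, the normal density has the largest entropy among all densities with a given $\mathcal L^2$-norm of the random variable (r.v.). Each of the two objects thus produces the other:

$$\text{density}\ \xrightarrow{\ \text{log-likelihood}\ }\ \text{error measure}\ \xrightarrow{\ \text{maximum entropy}\ }\ \text{density}. \tag{1}$$

Grechuk and Zabarankin [4] named (1) an "inter-regenerative" relationship and studied it for the error measures of Rockafellar et al. [10]. Their main result [4, Propositions 1 and 4] is that an error measure $\mathcal E$ and a probability density function (PDF) $f$ can be so related only if

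$$\mathcal E(Z)=\|Z_{a,b}\|_p,\qquad a>0,\ b>0,\ 1\leqslant p<\infty, \tag{2a}$$

$$f(t)=C\exp(-\lambda\,t_{a,b}^p),\qquad \lambda>0, \tag{2b}$$

where $C$ is the normalizing constant and

$$t_{a,b}=\max\{at,-bt\}. \tag{3}$$

The difficulty is to show that a positively homogeneous functional $\varphi^{-1}(\mathbb E[\varphi(\cdot)])$ is a power mean. This question has a long history.

- Hardy, Littlewood and Pólya [5, Theorems 83 and 84] first prove that two generators of the same mean are affinely related, and then solve an equation of Cauchy type.
- The proof in [4] follows this route with only one event available. It solves a weighted Jensen equation by a density argument, derives a multiplicative equation with two unknown functions, and reduces that to Cauchy's equation.
- Cominetti and Torrico [2, Theorem 3.1] treat the translation-invariant counterpart. They use events of vanishing probability, differentiability of monotone functions almost everywhere, and a differential equation.

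All three arguments work with a continuous $\varphi$ and determine $\varphi$ before the functional. Closely related characterizations of the $\mathcal L^p$-norm are due to Wnuk [11] and Matkowski [9].

This work determines the functional directly. Homogeneity on the multiples of one indicator gives an exponent $p$ for which $\varphi(t)/t^p$ has a positive infimum $\lambda$ and a finite supremum $\Lambda$. Homogeneity on the multiples of an arbitrary $Z$ then gives

$$\lambda\,\mathbb E[Z_{a,b}^p]\leqslant \frac{\varphi(t\,\mathcal E(Z))}{t^p}\leqslant\Lambda\,\mathbb E[Z_{a,b}^p],\qquad t>0.$$

The middle term has infimum $\lambda\,\mathcal E(Z)^p$ and supremum $\Lambda\,\mathcal E(Z)^p$, so that $\mathcal E(Z)^p=\mathbb E[Z_{a,b}^p]$. One more inequality yields (2b). Dispensing with continuity is useful here, since agreement of the two regression methods does not say in advance that $f$ is continuous.

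The reduction to a single function $\varphi$ by testing on constants is taken from [4], and testing on indicators is standard. Factoring out a power to leave a periodic function, and examining the extreme values of a solution, are familiar from convolution equations, see Choquet and Deny [1] and Lau and Rao [7]. No result of that theory is used. We are not aware of an earlier proof of the classification by the cancellation above.

Section 2 treats M-estimators and likelihood maximization, Section 3 treats entropy maximization, and Section 4 extends the method to L-estimators. Section 5 concludes. The proofs are collected in Appendix A, where A.1–A.4 contain the whole proof of the main result.

## 2 Error measures, M-estimators, and log-likelihood

Let $\Theta=(\Omega,\mathcal M,\mathbb P)$ be a probability space, let $r\in[1,\infty]$, and let $\mathbb R^+=[0,\infty)$. The space is *non-trivial* if some event has probability in $(0,1)$, and *atomless* if it carries an r.v. uniform on $(0,1)$. The indicator of an event $A$ is $I_A$. Functions on $\mathbb R$ are Borel measurable, and $0\cdot\infty=0$.

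An *error measure* [10] is a functional $\mathcal E:\mathcal L^r(\Theta)\to[0,\infty]$ with the following properties:

- (E1) $\mathcal E(Z)=0$ if and only if $Z=0$, and $\mathcal E$ is finite on constants;
- (E2) $\mathcal E(tZ)=t\,\mathcal E(Z)$ for $t\geqslant0$;
- (E3) $\mathcal E(Z+W)\leqslant\mathcal E(Z)+\mathcal E(W)$;
- (E4) $\mathcal E$ is lower semicontinuous on $\mathcal L^r(\Theta)$.

An *M-estimator* is a functional

$$\mathcal E(Z)=h(\mathbb E[\rho(Z)]), \tag{4}$$

where $\rho:\mathbb R\to\mathbb R^+$, the function $h:\mathbb R^+\to\mathbb R^+$ is strictly increasing, and $h(\infty)=\infty$.

We call $\varphi:[0,\infty]\to[0,\infty]$ a *scale* if it is strictly increasing, $\varphi(0)=0$ and $\varphi(\infty)=\infty$. A scale may have jumps.

**Lemma 1** *Let $\varphi$ be a scale, and let $c\in(0,1)$ and $p>0$ satisfy $\varphi(ct)=c^p\varphi(t)$ for all $t>0$. If a constant $v\in[0,\infty]$ and a $[0,\infty]$-valued r.v. $V$, on any probability space, satisfy*

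$$\varphi(tv)=\mathbb E[\varphi(tV)]\qquad\text{for all }t>0, \tag{5}$$

*then $v^p=\mathbb E[V^p]$.*

*Proof* See Appendix A.1.

Both parts of the main result follow from the next statement.

**Proposition 1** *Let $\mathcal E$ be an error measure on non-trivial $\Theta$. Suppose that a function $\rho:\mathbb R\to\mathbb R^+$ and a scale $\varphi$ satisfy*

$$\mathbb E[\rho(Z)]=\varphi(\mathcal E(Z)),\qquad Z\in\mathcal L^r(\Theta). \tag{6}$$

*Then $\mathcal E$ has the form (2a), and $\rho(t)=\lambda\,t_{a,b}^p$ with the same $a,b,p$ and some $\lambda>0$.*

*Proof* See Appendix A.2.

**Proposition 2** ([4, Proposition 1]) *On non-trivial $\Theta$, a functional is both an M-estimator and an error measure if and only if it has the form (2a).*

*Proof* See Appendix A.3.

Now consider a regression with residual $Z(\beta)=Y-\phi(X;\beta)\in\mathcal L^r(\Theta)$, where $X$ is a random vector and $\beta\in\mathbb R^l$. For a PDF $f:\mathbb R\to\mathbb R^+$ and an error measure $\mathcal E$, the two fitting problems are

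$$\max_\beta\ \mathbb E[\ln f(Z(\beta))]\qquad\text{and}\qquad\min_\beta\ \mathcal E(Z(\beta)). \tag{7}$$

As in [4], the log-likelihood is written as an expectation. A sample of size $n\geqslant2$ corresponds to $\Theta$ with $n$ equally likely points.

We say that $f$ and $\mathcal E$ *yield the same solution* if the problems (7) have the same solution set for all $\phi$, $X$ and $Y$ for which they are defined. The proof in [4] takes this hypothesis to mean that $\mathcal E(Z)$ is a strictly increasing function of $\mathbb E[-\ln f(Z)]$. That condition implies the present one.

**Proposition 3** ([4, Proposition 4] and its converse) *On non-trivial $\Theta$, an error measure $\mathcal E$ and a PDF $f$ yield the same solution if and only if they have the forms (2a) and (2b) with the same $a,b,p$.*

*Proof* See Appendix A.4.

**Example 1 (one model is not enough)** Let $r=2$ and $\mathcal E(Z)=\|Z-\mathbb E[Z]\|_2+|\mathbb E[Z]|$. In the location model $Z(\beta)=Y-\beta$, this error measure selects $\beta=\mathbb E[Y]$, as does the standard normal PDF. Yet it is not of the form (2a), since $\epsilon\mapsto\mathcal E(1+\epsilon I_A)$ has a kink at $0$ when $0<\mathbb P[A]<1$. Thus the model in (7) has to be allowed to vary.

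## 3 Entropy maximization

For an r.v. $Z$ with PDF $g$, let $S(Z)=-\int g(t)\ln g(t)\,dt$. The second arrow in (1) refers to the problem

$$\max_{Z\in\mathcal L^r(\Theta)}S(Z)\quad\text{subject to}\quad\mathcal E(Z)=\gamma, \tag{8}$$

where $\gamma>0$ and $Z$ ranges over r.v.'s having a PDF. Here we take $\Theta$ atomless and $r<\infty$, because otherwise no r.v. in $\mathcal L^r(\Theta)$ has a PDF (2b). The standard relative entropy argument, also used in [4], completes the description of (1).

**Proposition 4** *Let $\Theta$ be atomless, $r<\infty$ and $\gamma>0$. For an error measure $\mathcal E$ and a PDF $f$, the following are equivalent:*

*(a) $f$ and $\mathcal E$ yield the same solution, and $f$ is the PDF of a maximizer in (8);*

*(b) $\mathcal E$ and $f$ have the forms (2a) and (2b) with the same $a,b,p$ and with $\lambda=1/(p\gamma^p)$.*

*Proof* See Appendix A.5.

## 4 Generalization to L-estimators

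Let $q_Z(\alpha)=\inf\{x\mid\mathbb P[Z\leqslant x]>\alpha\}$ for $\alpha\in(0,1)$, and let $q_Z(1)=\operatorname{ess\,sup}Z$. Two kinds of *L-estimators* are considered in [4]:

$$\mathcal E(Z)=h\left(\int\rho(q_Z(\alpha))\,M(d\alpha)\right), \tag{9}$$

$$\mathcal E(Z)=h\left(\int q_{\rho(Z)}(\alpha)\,M(d\alpha)\right). \tag{10}$$

Here $\rho$ and $h$ are as in (4), $\rho(\infty)=\infty$, and $M$ is a signed Borel measure on $(0,1]$ for which the integrals exist in $[0,\infty]$. The endpoint $1$ is included because the classification in [4] admits a Dirac mass there.

**Proposition 5** (cf. [4, Proposition 6]) *Let $\Theta$ be atomless.*

*(a) The error measures of the form (9) are exactly the functionals (2a).*

*(b) The error measures of the form (10) are exactly the functionals*

$$\mathcal E(Z)=\left(\int_0^1w(\alpha)\,q_{Z_{a,b}}^p(\alpha)\,d\alpha+\kappa\,\|Z_{a,b}\|_\infty^p\right)^{1/p}, \tag{11}$$

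*where $a,b>0$, $1\leqslant p<\infty$, $\kappa\geqslant0$, the function $w$ is non-negative and non-decreasing, and $0<\int_0^1w(\alpha)\,d\alpha+\kappa<\infty$. If $M$ is required to have no mass at $1$, the same holds with $\kappa=0$.*

*Proof* See Appendix A.6.

For $a=b=1$ and $\kappa=0$, the functionals (11) are the norms of Lorentz [8]. The statement in [4] allows either a weight function or a Dirac mass at $1$. Once the Dirac mass is admitted, sums of the two must be admitted as well.

**Example 2 (a mixed weight)** The error measure $\|Z\|_1+\|Z\|_\infty$ has the form (10) with $\rho(t)=|t|$, $h(x)=x$ and $M(d\alpha)=d\alpha+\delta_1(d\alpha)$. On an indicator of probability $s>0$ it equals $1+s$. A Dirac mass alone would give a value independent of $s$, and an integrable weight alone would give a value tending to $0$ with $s$.

## 5 Conclusions

On a non-trivial probability space, the classification of error measures that are M-estimators, or that agree with a likelihood in every regression model, reduces to one two-sided estimate with optimal constants. The formula $\mathcal E(Z)=\|Z_{a,b}\|_p$ uses only E1 and E2. Axiom E3 serves to exclude $p<1$, and E4 is not used in the necessity proof. The estimate holds on every probability space, so it also applies to the weighting measure of an L-estimator when $\Theta$ is atomless. The results of [4] on log-concave entropy maximizers are not needed for the classification and have not been revisited.

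## A Proofs of Lemma 1 and Propositions 1–5

### A.1 Proof of Lemma 1

The ratio $\varphi(t)/t^p$ is unchanged when $t$ is replaced by $ct$. It therefore takes all its values on $[c,1]$, where it lies between $\varphi(c)>0$ and $\varphi(1)/c^p<\infty$. Hence

$$\lambda=\inf_{t>0}\frac{\varphi(t)}{t^p}\qquad\text{and}\qquad\Lambda=\sup_{t>0}\frac{\varphi(t)}{t^p} \tag{12}$$

are positive and finite. Substituting $x=tV$ in $\lambda x^p\leqslant\varphi(x)\leqslant\Lambda x^p$ and using (5), we obtain

$$\lambda\,\mathbb E[V^p]\leqslant\frac{\varphi(tv)}{t^p}\leqslant\Lambda\,\mathbb E[V^p],\qquad t>0.$$

The middle term has infimum $\lambda v^p$ and supremum $\Lambda v^p$, also when $v$ is $0$ or $\infty$. Thus $\mathbb E[V^p]\leqslant v^p\leqslant\mathbb E[V^p]$. ∎

### A.2 Proof of Proposition 1

By E1 and E2, $a=\mathcal E(1)$ and $b=\mathcal E(-1)$ lie in $(0,\infty)$, and $\mathcal E(t)=t_{a,b}$ for constants $t$. Then (6) gives $\rho(t)=\varphi(t_{a,b})$, and (6) for $tZ$ becomes

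$$\varphi(t\,\mathcal E(Z))=\mathbb E[\varphi(tZ_{a,b})],\qquad t>0. \tag{13}$$

Fix an event $A$ with $\theta=\mathbb P[A]\in(0,1)$, and let $c=\mathcal E(I_A/a)$. For $Z=I_A/a$, (13) reads $\varphi(ct)=\theta\varphi(t)$. Taking $t=1$ shows that $c\in(0,1)$, so $\theta=c^p$ for some $p>0$. Lemma 1 applied to (13) now gives $\mathcal E(Z)^p=\mathbb E[Z_{a,b}^p]$ for every $Z$. Axiom E3 for $1=I_A+I_{\Omega\setminus A}$ gives $1\leqslant\theta^{1/p}+(1-\theta)^{1/p}$, which forces $p\geqslant1$. This proves (2a).

To find $\rho$, take $\lambda$ from (12) and let $g(t)=\varphi(t)-\lambda t^p\geqslant0$. For $0<x\leqslant t$, let $V$ equal $x$ on $A$ and $y$ elsewhere, where $y>0$ is chosen so that $\mathbb E[V^p]=t^p$. Then $\mathcal E(V/a)=t$, so $\mathbb E[\varphi(V)]=\varphi(t)$ by (6), and

$$\theta g(x)\leqslant\mathbb E[g(V)]=g(t).$$

The ratio $\varphi(t)/t^p$ takes all its values on $[x,x/c]$, so the infimum of $g$ over this interval is $0$. Hence $g(x)=0$ for every $x>0$, and $\rho(t)=\lambda\,t_{a,b}^p$. ∎

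### A.3 Proof of Proposition 2

If (4) is an error measure, then $h(\rho(t))=t\,\mathcal E(1)$ for $t\geqslant0$, so $h$ maps $\mathbb R^+$ onto itself. Thus $\varphi=h^{-1}$ is a scale satisfying (6), and Proposition 1 applies.

Conversely, (2a) is (4) with $\rho(t)=t_{a,b}^p$ and $h(x)=x^{1/p}$. Axioms E1 and E2 are immediate. Axiom E3 follows from $(Z+W)_{a,b}\leqslant Z_{a,b}+W_{a,b}$ and Minkowski's inequality. Axiom E4 follows from Fatou's lemma, since a sequence converging in $\mathcal L^r(\Theta)$ has a subsequence converging almost surely. ∎

### A.4 Proof of Proposition 3

For (2a) and (2b), $\mathbb E[\ln f(Z)]=\ln C-\lambda\,\mathcal E(Z)^p$, so the problems (7) have the same solutions.

Conversely, suppose that $f$ and $\mathcal E$ yield the same solution. Given $V,W\in\mathcal L^r(\Theta)$, take $Y=0$ and $X=(V,W)$, and let $\phi(x;\beta)$ equal $-x_1$ for $\beta\leqslant0$ and $-x_2$ for $\beta>0$. This model offers only the residuals $V$ and $W$. Therefore $\mathcal E$ and $\mathbb E[-\ln f(\cdot)]$ rank any two r.v.'s in the same way, whenever the expectations are defined.

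For constants $t\neq0$ we have $\mathcal E(0)<\mathcal E(t)<\mathcal E(2t)$, and so $f(0)>f(t)>f(2t)\geqslant0$. Thus $\rho=\ln(f(0)/f)$ is finite and non-negative, and all the expectations are defined. Let $a=\mathcal E(1)$, $\varphi(t)=\rho(t/a)$ for $t\geqslant0$, and $\varphi(\infty)=\infty$. Comparing non-negative constants shows that $\varphi$ is a scale.

If $\mathcal E(Z)<\infty$, then $Z$ ties with the constant $\mathcal E(Z)/a$, which is (6). If $\mathcal E(Z)=\infty$, then $\mathbb E[\rho(Z)]=\infty$ as well, since otherwise $\mathbb E[\rho(Z)]<\mathbb E[\rho(2Z)]$ would give $\mathcal E(Z)<\mathcal E(2Z)$. So (6) always holds, and Proposition 1 gives (2a) and $f(t)=f(0)\exp(-\lambda\,t_{a,b}^p)$. ∎

### A.5 Proof of Proposition 4

By Proposition 3, we may assume that $\mathcal E$ and $f$ are given by (2a) and (2b) with the same $a,b,p$. Let $Z^*\in\mathcal L^r(\Theta)$ have PDF $f$. Integration by parts gives

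$$1=-\int t f'(t)\,dt=\lambda p\int t_{a,b}^p\,f(t)\,dt=\lambda p\,\mathcal E(Z^*)^p.$$

Hence $Z^*$ is feasible in (8) exactly when $\lambda=1/(p\gamma^p)$. In that case, every feasible $Z$ with PDF $g$ satisfies $-\int g\ln f=\lambda\gamma^p-\ln C=S(Z^*)$. Consequently, $S(Z^*)-S(Z)=\int g\ln(g/f)$, and this relative entropy is non-negative [6]. ∎

### A.6 Proof of Proposition 5

**Necessity.** Let $\mathcal E$ be an error measure of the form (9) or (10). On constants, $\mathcal E(t)=h(\rho(t)M((0,1]))$ takes every value in $\mathbb R^+$. So $h$ is onto, and $M((0,1])$ is positive and finite. Moving this factor into $\rho$, we may assume that $M((0,1])=1$.

Let $\varphi=h^{-1}$, $a=\mathcal E(1)$ and $b=\mathcal E(-1)$. Then $\rho(t)=\varphi(t_{a,b})$. Since quantiles commute with increasing bijections,

$$\varphi(t\,\mathcal E(Z))=\int\varphi(tQ_Z)\,dM,\qquad t>0, \tag{14}$$

where $Q_Z=(q_Z)_{a,b}$ for (9) and $Q_Z=q_{Z_{a,b}}$ for (10). In both cases, $Q_Z=a\,q_Z$ when $Z\geqslant0$.

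Put $G(0)=0$, $G(1)=1$ and $G(s)=M([1-s,1])$ for $0<s<1$. Then $\int q_{I_A}\,dM=G(\mathbb P[A])$, and (14) gives

$$\varphi(t\,\mathcal E(I_A/a))=G(\mathbb P[A])\,\varphi(t). \tag{15}$$

In particular, $G>0$ on $(0,1]$ by E1.

*Step 1: $M$ is a probability measure.* For $0<s<u<1$, split $\Omega$ into events of probabilities $s$, $u-s$ and $1-u$. Let $Z_z$ take the values $z_0$, $z$ and $1/a$ on them, where $z_0=-1/b$ for (9) and $z_0=0$ for (10). For $z\in[-1/b,1/a]$, the function $Q_{Z_z}$ equals $z_{a,b}$ on $[s,u)$ and does not depend on $z$ elsewhere. Thus, for some constant $K$,

$$\varphi(\mathcal E(Z_z))=K+\varphi(z_{a,b})\,M([s,u)).$$

The convex function $z\mapsto\mathcal E(Z_z)$ has equal values at $-1/b$ and $1/a$, so its value at $0$ is no larger. This means that $M([s,u))\geqslant0$. Hence $M$ is non-negative on $(0,1)$, and also $M(\{1\})=\lim_{s\to0^+}G(s)\geqslant0$.

*Step 2: for some $p\geqslant1$ and all $Z$,*

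$$\mathcal E(Z)^p=\int Q_Z^p\,dM. \tag{16}$$

If $G=1$ on $(0,1)$, then $M=\delta_1$, and (14) gives (16) with $p=1$. Otherwise, choose $A$ with $\theta=G(\mathbb P[A])\in(0,1)$. By (15), $c=\mathcal E(I_A/a)$ lies in $(0,1)$, and $\varphi(ct)=c^p\varphi(t)$ with $c^p=\theta$. Lemma 1 on the probability space $((0,1],M)$ turns (14) into (16). Axiom E3 for $I_A+\epsilon I_{\Omega\setminus A}$ then gives

$$\theta+(1-\theta)\epsilon^p\leqslant(\theta^{1/p}+\epsilon)^p=\theta+O(\epsilon),\qquad\epsilon\to0^+,$$

so $p\geqslant1$.

*Step 3: the form of $M$.* Following [4], we perturb a constant by two overlapping indicators. For bounded $X$ and $\epsilon\to0^+$, (16) gives

$$\mathcal E(1+\epsilon X)=a+a\epsilon\int q_X\,dM+O(\epsilon^2).$$

Since $\mathcal E$ is convex, so is the functional $L(X)=\int q_X\,dM$ on bounded r.v.'s.

For $0\leqslant s\leqslant u\leqslant1$, choose events $A$ and $B$, each of probability $(s+u)/2$, with $\mathbb P[A\cap B]=s$ and $\mathbb P[A\cup B]=u$. Since $q_{I_A+I_B}=q_{I_{A\cap B}}+q_{I_{A\cup B}}$,

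$$\frac{G(s)+G(u)}2=L\left(\frac{I_A+I_B}2\right)\leqslant\frac{L(I_A)+L(I_B)}2=G\left(\frac{s+u}2\right). \tag{17}$$

A bounded midpoint-concave function on an open interval is concave [5, Chapter III]. So $G$ is concave and non-decreasing on $(0,1)$. Consequently, $M$ has on $(0,1)$ the non-negative non-decreasing density $w(\alpha)=G'_+(1-\alpha)$. For (10), formula (16) is now (11) with $\kappa=M(\{1\})$.

For (9), formula (16) also gives $\mathcal E(-1+\epsilon X)=b-b\epsilon L(X)+O(\epsilon^2)$. Hence $L$ is concave as well, and (17) is an equality. Since $G(0)=0$ and $G(1)=1$, we get $G(s)=s$ for dyadic $s$, and then for all $s$ by monotonicity. Thus $M$ is Lebesgue measure, and (16) is (2a).

**Sufficiency.** Take $\rho(t)=t_{a,b}^p$ and $h(x)=x^{1/p}$. The error measure (2a) is then (9) with Lebesgue measure, and (11) is (10) with $M(d\alpha)=w(\alpha)\,d\alpha+\kappa\,\delta_1(d\alpha)$. It remains to check the axioms for (11).

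The functional (11) vanishes at $0$ and is finite on constants. If $Z\neq0$, then $q_{Z_{a,b}}>0$ on some interval $[\alpha,1]$ with $\alpha<1$, and every such interval has positive $M$-measure. This proves E1.

For the other axioms, we use the Hardy–Littlewood rearrangement inequality together with its case of equality [3, Appendix A.3]. For an r.v. $V\geqslant0$ on an atomless space and a non-negative non-decreasing $w$, it states that

$$\int_0^1w(\alpha)\,q_V(\alpha)\,d\alpha=\max_U\ \mathbb E[w(U)V],$$

where $U$ ranges over the r.v.'s uniform on $(0,1)$. Hence (11) is the supremum over $U$ of the functionals

$$Z\mapsto\left(\mathbb E[w(U)Z_{a,b}^p]+\kappa\,\|Z_{a,b}\|_\infty^p\right)^{1/p}.$$

Each of them satisfies E2–E4 as in A.3, by Minkowski's inequality, Fatou's lemma, and lower semicontinuity of $\|\cdot\|_\infty$ under almost sure convergence. These three axioms are preserved by suprema. ∎
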